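# Facets For Matroidal–Knapsack Problems With One Kernel Or Few Distinct Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cuts of Aráoz and Maffioli for the intersection of a Matroid and a Knapsack come from Knapsack circuits that share a kernel and have one further element each. We give stronger inequalities and determine which of them are facets when there are no other Knapsack circuits. In that case they complete the description of the polyhedron for every Matroid, and they can be separated in polynomial time with a rank oracle.

For any Matroid and any Knapsack with $n$ elements and $\sigma$ distinct weights, we characterize the facets that do not come from the Matroid through at most $2^\sigma-1$ types of tight sets. As a consequence, every facet has integer coefficients of absolute value at most $2(\sigma n)^{\sigma(2^\sigma-2)}$, however large the weights are.

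We also show that, for large $\sigma$ and for $n$ large in terms of $\sigma$, some instances need coefficients of size $n^{2^{\sigma-O(\sqrt\sigma)}}$.

## 1 Introduction

A *Matroidal–Knapsack System* consists of the independent sets of a Matroid whose total weight is within a given capacity. Forests with a budget and Knapsacks with cardinality or multiple-choice constraints are examples.

Aráoz and Maffioli [2, 3] obtained four cuts from one rank inequality and a family of Knapsack circuits with a common kernel. In [3] they showed that these cuts, sometimes after a modification, are facets in several special configurations.

Here we replace the four cuts by one inequality that implies them all (Theorem 3.4). It belongs to a family which, for every Matroid, completes the description of the system with one kernel (Theorem 4.1). We give a necessary and sufficient condition for its members to be facets of that system (Theorem 4.2).

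The circuits used in [3] can be realized with three distinct weights. Our main results concern every Knapsack with $\sigma$ distinct weights, together with every Matroid. Theorem 5.4 characterizes the facets and bounds their coefficients by a polynomial in $n$ for fixed $\sigma$. Theorem 5.7 shows that the degree of this polynomial is $2^{(1+o(1))\sigma}$ in the worst case. The description obtained for general $\sigma$ is not in closed form, and we do not find the exact degree.

The closest work to Section 4 is [12], where rank inequalities are strengthened to describe Matroids with linearized nested monomials. Our inequalities are of that type, but we allow the Matroid to change when the kernel is chosen. Unions of polymatroids are treated in [5], and cover inequalities for Matroid bases in [1].

Without a Matroid, the polyhedron for two weights was described in [18]. For three weights an extended formulation was given in [14], and lifted covers for few weights are studied in [13]. Formulations in which only a few aggregate variables are integer appear in [4]. Facets of general 0/1 polytopes can need coefficients $n^{\Theta(n)}$ [19]. We know of no earlier polynomial bound for a fixed number of weights and an arbitrary Matroid.

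## 2 Problem Statement And Definitions

Let $E$ be a set of $n$ elements. We write $x^A$ for the characteristic vector of $A\subseteq E$, and put
$$x(A)=\sum_{e\in A}x_e,\qquad \bar x(A)=|A|-x(A).$$
An *Independent System* $\mathcal I$ is a non-empty family of subsets of $E$ closed under taking subsets. Its polyhedron is $P_{\mathcal I}=\mathrm{conv}\{x^I: I\in\mathcal I\}$. We identify sets with their characteristic vectors when convenient.

Throughout, $\mathcal M$ is a Matroid with rank function $r$ and closure $\mathrm{cl}$. For non-negative integer weights $a$ and a capacity $b$, the Knapsack is $\mathcal K=\{I: a(I)\le b\}$. The Matroidal–Knapsack System is $\mathcal M\cap\mathcal K$.

When we speak of facets we assume that all singletons are independent, so that the polyhedron has dimension $n$. A facet then has a unique *primitive* inequality $wx\le\gamma$, with $w$ integer and its entries coprime.

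We use two groups of standard facts; see [9, 15, 17].

**Fact 2.1**

(a) $P_{\mathcal M}=\{x\ge0: x(A)\le r(A)\ \forall A\subseteq E\}$.

(b) The intersection of two Matroid polyhedra is integral. In particular, for disjoint sets $E_i$ and integers $v_i\geq 0$, the polyhedron $\{x\in P_{\mathcal M}: x(E_i)\le v_i\ \forall i\}$ and all its faces are integral.

(c) Let $\mathcal M'$ be a Matroid with rank function $r'$, and let $\alpha,\beta\ge0$. If $x\ge0$ and $x(A)\le\alpha r(A)+\beta r'(A)$ for all $A$, then $x\in\alpha P_{\mathcal M}+\beta P_{\mathcal M'}$.

**Fact 2.2**

(a) Every edge of the convex hull of the bases of a Matroid is parallel to some $x^{\{e\}}-x^{\{f\}}$.

(b) Being equal or lying in a common circuit is an equivalence relation. Its classes are the *components*, and the Matroid is *connected* if there is only one.

(c) The function $wx$ is constant on $\{x\in P_{\mathcal M}:x(A)=r(A)\}$ if and only if $w$ has equal entries on each circuit contained in $A$ and vanishes outside $\mathrm{cl}(A)$.

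## 3 Valid Inequalities For $P_{\mathcal I}$

We first recall the result to be improved.

**Notation 3.1** Let $(P,Q,S,T)$ be a partition of $E$ with $|P|=p$, $|Q|=q\ge1$ and $|T|=t\ge2$. Let $k$ be an integer with $p<k<p+t$. Put $C=P\cup Q$ and $h=k-p$, so that $1\le h\le t-1$.

Suppose that the following inequalities are valid for $P_{\mathcal I}$:
$$x(P\cup T)\le k,\tag{1}$$
$$x(C\cup\{e\})\le p+q\qquad\forall e\in T.\tag{2}$$
By [3, Theorems 3.3 and 3.4], so are the next four, which we have rewritten with $\bar x$:
$$x(T)\le t\,\bar x(P)+(t-1)\,\bar x(Q),\tag{3}$$
$$x(T)\le h-1+2\,\bar x(P)+\bar x(Q),\tag{4}$$
$$x(T)\le \tfrac{h-1}2+\tfrac{t+1}2\,\bar x(C)\qquad(t,h\text{ odd}),\tag{5}$$
$$x(T)\le \tfrac{h-2}2+\tfrac{t+2}2\,\bar x(P)+\tfrac t2\,\bar x(Q)\qquad(t,h\text{ even}).\tag{6}$$

We work in a more general setting.

**Assumption 3.2** The *kernel* $C$ is a non-empty independent set of $\mathcal M$. A second Matroid $\mathcal N$ on $E\setminus C$, with rank function $r_{\mathcal N}$, satisfies $C\cup J\in\mathcal M$ for all $J\in\mathcal N$. We put
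$$\mathcal L=\{I\in\mathcal M:\ C\not\subseteq I\ \text{ or }\ I\setminus C\in\mathcal N\}.$$

For example, give weight $t$ to each element of $C$, weight $1$ to those of $T$ and weight $0$ to those of $S$, and let $b=t|C|$. The Knapsack circuits are exactly the sets $C\cup\{e\}$ with $e\in T$. Then $\mathcal M\cap\mathcal K=\mathcal L$ for $\mathcal N=\{J\subseteq S: C\cup J\in\mathcal M\}$. If $S=\emptyset$ and the capacity is raised, $\mathcal N$ becomes a truncation of $\mathcal M/C$. This extends the $(1,k)$-configurations of [16] to any Matroid.

For $B\subseteq E\setminus C$, let $P(B)$ be the set of elements of $C$ that lie in a circuit of $\mathcal M$ contained in $B\cup C$. Let
$$d(B)=r(B\cup C)-|C|-r_{\mathcal N}(B),$$
which is non-negative by Assumption 3.2.

**Theorem 3.3** For every Independent System $\mathcal I\subseteq\mathcal L$ and every $B\subseteq E\setminus C$, the *Kernel Inequality*
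$$x(B)\le r_{\mathcal N}(B)+\bar x(P(B))+d(B)\,\bar x(C)\tag{7}$$
is valid for $P_{\mathcal I}$.

**Proof:** Let $x=x^I$ with $I\in\mathcal L$. If $C\subseteq I$, then (7) reads $|I\cap B|\le r_{\mathcal N}(B)$, which holds.

Otherwise $\bar x(C)\ge1$. The elements of $C\setminus P(B)$ are coloops of $\mathcal M|(B\cup C)$, so $r(B\cup P(B))=r_{\mathcal N}(B)+d(B)+|P(B)|$. The rank inequality of $B\cup P(B)$ is therefore
$$x(B)\le r_{\mathcal N}(B)+\bar x(P(B))+d(B),$$
and (7) follows. □

In particular, (7) is a rank inequality when $d(B)=0$.

**Theorem 3.4** With Notation 3.1, if (1) and (2) are valid for $P_{\mathcal I}$, then so is
$$x(T)\le(h+1)\,\bar x(P)+h\,\bar x(Q).\tag{8}$$
Together with (1) and $x\le1$, it implies each of (3)–(6). None of (3)–(6) is a facet unless it is identical to (8).

**Proof:** Let $\mathcal M$ be the Matroid defined by (1) alone, and let $\mathcal N$ consist of the subsets of $S$. Then $\mathcal I\subseteq\mathcal L$, $P(T)=P$ and $d(T)=h$. So (8) is (7) for $B=T$.

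Inequality (1) reads $x(T)\le h+\bar x(P)$. For $1\le j\le h$, adding $j/h$ times (8) to $1-j/h$ times (1) gives
$$x(T)\le h-j+(j+1)\,\bar x(P)+j\,\bar x(Q).$$
Take $j=h$ for (3), $j=1$ for (4), $j=(h+1)/2$ for (5), and $j=h/2+1$ for (6). In the last two cases $h\le t-2$, by parity. In each case we obtain the same constant term as in the cut, and coefficients of $\bar x(P)$ and $\bar x(Q)$ that are no larger.

Thus each cut is a non-negative combination of valid inequalities in which (8) has a positive multiplier. If the cut is a facet, (8) induces the same facet. Both have coefficient 1 on $T$, so they are identical. □

All the facets exhibited in Section 4 of [3], including the twisted one, are cases of (8). The next example shows that the gain can be large.

**Example 3.5** Let $\mathcal M$ be uniform of rank $h\ge2$ on $T$, with an added coloop $q_0$, and let $t\ge2h$. Take the Knapsack $x(T)+tx_{q_0}\le t$. The configurations of [3] have $P=\emptyset$, $Q=\{q_0\}$, $k=h$, and a subset $T'\subseteq T$ with $|T'|>h$ in the role of $T$.

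Put $x_e=(h-1)/t$ for $e\in T$, and $x_{q_0}=1-2(h-1)/t$. Then $x(T')=\frac{|T'|}{2}\bar x(Q)\le h-1$. So $x$ satisfies the linear relaxation and (2)–(6) for all these configurations. As $t$ grows, $x(T)+hx_{q_0}$ tends to $2h-1$, while (8) bounds it by $h$.

## 4 Facets For $P_{\mathcal L}$ With One Kernel

In this section $\mathcal L$ is the system of Assumption 3.2.

**Theorem 4.1** $P_{\mathcal L}$ is described by $x\ge0$, the rank inequalities of $\mathcal M$, and the Kernel Inequalities (7).

**Proof:** Let $x$ satisfy all these inequalities, and put $\lambda=1-\bar x(C)\le1$.

If $\lambda\le0$, then $x$ lies in $\{z\in P_{\mathcal M}:z(C)\le|C|-1\}$. This polyhedron is integral by Fact 2.1(b), and its vertices belong to $\mathcal L$. Hence $x\in P_{\mathcal L}$.

Let $\lambda>0$ and put $x'=x-\lambda x^C$. For $e\in C$ we have $1-x_e\le\bar x(C)=1-\lambda$, so $x'\ge0$. We claim that
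$$x'(A)\le(1-\lambda)\,r(A)+\lambda\, r_{\mathcal N}(A\setminus C)\qquad\forall A\subseteq E.\tag{9}$$
Write $B=A\setminus C$, $D=A\cap C$, and $\nu=r(A)+|C\setminus D|-r(B\cup C)\ge0$. Then (9) rearranges to
$$x(B)\le r_{\mathcal N}(B)+\bar x(D)+(d(B)+\nu)\,\bar x(C).$$
By (7) it suffices to show $\bar x(P(B))\le\bar x(D)+\nu\,\bar x(C)$. This is clear if $\nu\ge1$. If $\nu=0$, the elements of $C\setminus D$ are coloops of $\mathcal M|(B\cup C)$, so $P(B)\subseteq D$. The claim follows.

By Fact 2.1(c), $x'=(1-\lambda)z+\lambda y$, where $z\in P_{\mathcal M}$ and $y$ is a point of $P_{\mathcal N}$ extended by zeros on $C$. Thus
$$x=(1-\lambda)z+\lambda(y+x^C),\qquad y+x^C\in P_{\mathcal L}.$$
If $\lambda=1$ we are done. Otherwise $(1-\lambda)z(C)=x'(C)=(1-\lambda)(|C|-1)$, so $z\in P_{\mathcal L}$ by the first case. □

**Theorem 4.2** Let $d(B)\ge1$ and $A=B\cup P(B)$. Put $B^*=B$ if $C$ is a circuit of $\mathcal M/B$, and $B^*=A$ otherwise. Join two elements of $B$ when they lie in a common circuit of $\mathcal N|B$ or of $\mathcal M|B^*$. Then (7) is a facet of $P_{\mathcal L}$ if and only if:

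(a) no element outside $B\cup C$ is spanned both by $A$ in $\mathcal M$ and by $B$ in $\mathcal N$; and

(b) the graph so defined on $B$ is connected.

**Proof:** By the proof of Theorem 3.3, the tight sets form two families:
$$\mathcal F_1=\{C\cup J: J\in\mathcal N,\ |J\cap B|=r_{\mathcal N}(B)\},$$
$$\mathcal F_0=\{I\in\mathcal M:|I\cap A|=r(A),\ |I\cap C|=|C|-1\}.$$
Let $G=\{z\in P_{\mathcal M}:z(A)=r(A)\}$. By Fact 2.1(b), the convex hull of $\mathcal F_0$ is $G\cap\{z(C)=|C|-1\}$.

The maximum of $z(C)$ on $G$ is $|C|$, attained by extending $C$ to a basis of $B\cup C$. The minimum is $r(A)-r(B)$, attained by extending a basis of $B$ to a basis of $A$. This minimum is $0$ if $P(B)=\emptyset$, and at most $|P(B)|-1$ otherwise. So $\mathcal F_0$ is not empty.

Let $\mathcal W$ be the space of vectors $w$ such that $w(I)$ is constant on $\mathcal F_0$ and constant on $\mathcal F_1$. It contains $x^C$, for which the two constants differ. Hence (7) is a facet if and only if $\dim\mathcal W=2$.

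By Fact 2.2(c), $w(I)$ is constant on $\mathcal F_1$ exactly when $w$ has equal entries on each circuit of $\mathcal N|B$ and vanishes on the elements of $E\setminus C$ that $B$ does not span in $\mathcal N$.

We claim that $w(I)$ is constant on $\mathcal F_0$ exactly when, for some $\theta$, the vector $u=w-\theta x^C$

- has equal entries on each circuit of $\mathcal M|B^*$,
- vanishes outside $\mathrm{cl}(A)$, and
- vanishes on $C$, if $C$ is a circuit of $\mathcal M/B$.

There are three cases.

1. Suppose $r(A)-r(B)<|C|-1$. Then $C$ is not a circuit of $\mathcal M/B$, and the hyperplane $z(C)=|C|-1$ meets the relative interior of $G$. So $wz$ is constant on the section if and only if some $(w-\theta x^C)z$ is constant on $G$. Now apply Fact 2.2(c).
2. Suppose equality holds and $P(B)=\emptyset$. Then $C=\{c\}$ with $c\notin\mathrm{cl}(B)$, and $\mathcal F_0$ consists of the vertices of $G$ that avoid $c$. Apply Fact 2.2(c) to $\mathcal M\setminus c$ and take $\theta=w_c$.
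3. Suppose equality holds and $P(B)\ne\emptyset$. Then $P(B)=C$. In $(\mathcal M|A)/B$ the set $C$ has nullity one and no coloops, so it is a circuit. The members of $\mathcal F_0$ are the unions of a basis of $B$, a set $C\setminus\{e\}$, and an independent set of $\mathcal M/A$. These three parts can be chosen independently, which gives the claim.

The elements of $C\setminus P(B)$ lie outside $\mathrm{cl}(A)$. Each element of $P(B)$ lies in a circuit of $\mathcal M|A$, and this circuit meets $B$ because $C$ is independent. So in every case $u$ is determined by its restriction to $E\setminus C$.

By Fact 2.2(b), the possible restrictions are the vectors that are constant on each component of the graph, arbitrary on the elements violating (a), and zero elsewhere. Thus $\dim\mathcal W-1$ is the number of components plus the number of elements violating (a). Since $d(B)\ge1$ forces $B\neq\emptyset$, the theorem follows. □

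For the configuration of [3] we obtain the following.

**Corollary 4.3** We use Notation 3.1.

(a) The convex hull of the 0/1 solutions of (1) and (2) is described by (1), (2), (8) and $0\le x\le1$.

(b) Let $S=\emptyset$, $C\in\mathcal M$, $r(P\cup T)=k$ and $r(E)=k+q$. Let the Knapsack circuits be exactly the sets $C\cup\{e\}$, $e\in T$. Then (8) is a facet of $P_{\mathcal M\cap\mathcal K}$ if and only if $\mathcal M|(P\cup T)$ is connected.

**Proof:** (a) Take $\mathcal M$ and $\mathcal N$ as in the proof of Theorem 3.4. Suppose (7) is a facet with $d(B)\ge1$. Then $B$ meets $T$, and condition (b) of Theorem 4.2 gives $B\subseteq T$. If $|B|\le h$, the same condition gives $|B|=1$, and (7) is (2). If $|B|>h$, condition (a) gives $B=T$, and (7) is (8). Now apply Theorem 4.1.

(b) Here $\mathcal N=\{\emptyset\}$, $d(T)=h$, and $Q$ consists of coloops, so $P(T)\subseteq P$. If $P(T)\ne P$, then $\mathcal M|(P\cup T)$ has a coloop and is not connected. In that case (8) is the sum of (7) and $0\le\bar x(P\setminus P(T))$, so it is not a facet.

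If $P(T)=P$, then (8) is (7) with $B=T$ and $B^*=P\cup T$. By Theorem 4.2 it is a facet exactly when $T$ lies in one component of $\mathcal M|(P\cup T)$. Every element of $P$ lies in a circuit meeting $T$, so this is equivalent to connectivity. □

## 5 Facets For $P_{\mathcal L}$ And $P_{\mathcal K}$ With Few Weights

We now drop Assumption 3.2 and let $\mathcal L=\mathcal M\cap\mathcal K$ for any Matroid and any Knapsack. The free Matroid gives $P_{\mathcal K}$.

**Notation 5.1** The weights take $\sigma$ distinct values, with classes $E_1,\dots,E_\sigma$, and $c(e)$ is the index of the class of $e$. The *profile* of $x$ is $\pi x=(x(E_1),\dots,x(E_\sigma))$. For integer $v$, the *slice* of $v$ is $\{x\in P_{\mathcal M}:\pi x=v\}$.

Slices are integral by Fact 2.1(b), and the weight $ax$ is constant on each of them.

A facet inequality of $P_{\mathcal L}$ that is valid for $P_{\mathcal M}$ is a facet of $P_{\mathcal M}$. It is then a rank or a non-negativity inequality. The next lemma treats all the other facets. Its proof adapts the parity argument of [7], as used for integer cones in [10].

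**Lemma 5.2** Let $wx\le\gamma$ induce a facet $F$ of $P_{\mathcal L}$, and suppose it is not valid for $P_{\mathcal M}$. There is a set $V$ of at most $\min\{n,2^\sigma-1\}$ profiles such that the vertices of $F$ with profile in $V$ affinely span $F$.

**Proof:** Let $x\in F$. Write $x=\sum\lambda_Ix^I$ as a convex combination of vertices of $F$ with $\sum\lambda_I\|\pi x^I\|^2$ minimum.

Suppose two sets $I,J$ in the combination have distinct profiles that are congruent modulo 2. Their midpoint lies in a slice of weight at most $b$. It is therefore a convex combination of members of $\mathcal L$ having the average profile. These are vertices of $F$, because the midpoint is in $F$. Substituting them for a small equal amount of $I$ and $J$ lowers the sum, by strict convexity. So the profiles used lie in distinct classes modulo 2.

One class is never used. Choose $U\in\mathcal M$ with $w(U)>\gamma$ and $a(U)$ minimum; then $a(U)>b$. Suppose a vertex $I$ of $F$ has a profile congruent to that of $U$. The midpoint of $I$ and $U$ lies in a slice of weight less than $a(U)$, and it violates $wx\le\gamma$. Some vertex of that slice violates it too, against the choice of $U$.

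So $F$ is a finite union of polytopes, each spanned by vertices with at most $2^\sigma-1$ profiles. One of them has the dimension of $F$. Choose $n$ affinely independent vertices in it, and let $V$ be the set of their profiles. □

Let $wx\le\gamma$ be valid for $P_{\mathcal L}$. Call a profile $v$ *tight* if some $I_v\in\mathcal L$ with this profile has $w(I_v)=\gamma$, and fix such an $I_v$. Let $F_v$ be the convex hull of all the tight sets with profile $v$.

Let $H_v$ be the convex hull of the sets of $\mathcal M$ of cardinality $|I_v|$. These sets are the bases of a truncation of $\mathcal M$. Let $G_v$ be the smallest face of $H_v$ containing $F_v$. We say that $e$ and $f$ are *tied at* $v$ if $G_v$ has an edge parallel to $x^{\{e\}}-x^{\{f\}}$.

For a set $V$ of tight profiles and a fixed $v_0\in V$, consider this system in unknowns $w'\in\mathbb R^E$ and $\mu^v\in\mathbb R^\sigma$, $v\in V$:
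$$w'_e-w'_f=\mu^v_{c(e)}-\mu^v_{c(f)}\qquad(v\in V,\ e\text{ and }f\text{ tied at }v),\tag{10}$$
$$w'(I_v)=w'(I_{v_0})\qquad(v\in V\setminus\{v_0\}).\tag{11}$$

**Lemma 5.3** A vector $w'$ extends to a solution of (10) and (11) if and only if $w'x$ is constant on $\bigcup_{v\in V}F_v$.

**Proof:** The slice of $v$ equals $H_v\cap\{\pi x=v\}$. It is contained in $P_{\mathcal L}$, and $F_v$ is one of its faces. Every face of this section is the section of a face of $H_v$, so $F_v=G_v\cap\{\pi x=v\}$.

By the minimality of $G_v$, its relative interior meets $F_v$. Hence the direction space of $F_v$ is the intersection of $\ker\pi$ with the direction space of $G_v$. Taking orthogonal complements, $w'x$ is constant on $F_v$ exactly when some $w'-\pi^\top\mu^v$ is orthogonal to all edges of $G_v$. By Fact 2.2(a) this is (10). Equations (11) say that the constants agree. □

**Theorem 5.4** Let $\mathcal M$ be any Matroid on $n$ elements, and let $\mathcal K$ have $\sigma$ distinct weights.

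(a) Let $wx\le\gamma$ be valid for $P_{\mathcal L}$ but not for $P_{\mathcal M}$. It is a facet if and only if there is a non-empty set $V$ of at most $2^\sigma-1$ tight profiles such that $w'$ is a multiple of $w$ in every solution of (10) and (11).

(b) In the primitive inequality of any facet of $P_{\mathcal L}$, the coefficients of the variables have absolute value at most
$$\Gamma=2(\sigma n)^{\sigma(2^\sigma-2)}.$$
Consequently
$$P_{\mathcal L}=\Big\{x\ge0:\ wx\le\max_{I\in\mathcal L}w(I)\quad\forall w\in\{0,1,\dots,\Gamma\}^E\Big\}.$$

**Proof:** (a) By Lemma 5.3, the condition says that the tight sets with profile in $V$ span a hyperplane. This is sufficient for a facet, and it is necessary by Lemma 5.2.

(b) Rank and non-negativity inequalities satisfy the bound. For any other facet, take $V$ from Lemma 5.2 and let $m=|V|$. Change unknowns to
$$\mu=\mu^{v_0},\qquad u=w'-\pi^\top\mu,\qquad \nu^v=\mu^v-\mu.$$
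Then $\nu^{v_0}=0$. For $v\ne v_0$, adding a constant to all entries of $\mu^v$ does not affect (10), so we may impose $\nu^v_\sigma=0$. This leaves $\kappa=(\sigma-1)(m-1)$ unknown entries in the vectors $\nu^v$. The system becomes
$$u_e-u_f-\nu^v_{c(e)}+\nu^v_{c(f)}=0,$$
$$u(I_v)-u(I_{v_0})+\mu\cdot(v-v_0)=0.$$

We bound the minors of its matrix. There are $m-1$ rows of the second kind, each of $\ell_1$-norm at most $2n$. Expanding along those that occur in a given minor bounds it by $(2n)^{m-1}$ times the largest minor formed from rows of the first kind.

Rows of the first kind do not involve $\mu$. So a non-zero minor formed from them has order at most $n+\kappa$, and $n+\kappa\le\sigma n$ because $m\le n$. Its entries are $0,\pm1$. Expand it along its $\nu$-columns, of which there are at most $\kappa$. What remains are minors of the incidence matrix of a directed graph, which equal $0$ or $\pm1$.

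Every minor therefore has absolute value at most
$$\Delta=(2n)^{m-1}(\sigma n)^{(\sigma-1)(m-1)}\le(\sigma n)^{\sigma(2^\sigma-2)}.$$
For $\sigma=1$ we have $m=1$, and both sides equal 1.

By Cramer's rule, the solution space is spanned by integer vectors with entries in $[-\Delta,\Delta]$. Since $w$ extends to a solution, one of these vectors has $w'=u+\pi^\top\mu\ne0$. This $w'$ is an integer multiple of the primitive normal, and its entries have absolute value at most $2\Delta$.

Finally, every facet of an Independent System other than $x_e\ge0$ has non-negative coefficients. This gives the description of $P_{\mathcal L}$. □

For two weights, three profiles suffice and $\Gamma=32n^4$.

We next show that the degree in $n$ must grow almost as fast as $2^\sigma$. The construction uses the pigeonhole argument on spheres from [6] and a paving Matroid of the kind introduced in [8].

**Polyhedron 5.5** Fix a large integer $g$ and let $W=\{0,\dots,g^2-1\}$. For $J\subseteq W$ put $\langle J\rangle=\sum_{j\in J}2^j$. Let $y(J)\in\mathbb Z^g$ be the vector of digits of $\langle J\rangle$ in base $2^g$. Both are linear in $x^J$, and we write $\langle x\rangle$ and $y(x)$ for these linear maps.

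The triple $\big(|J|,\ \sum_{j\in J}j,\ \|y(J)\|^2\big)$ takes at most $(g^2+1)g^5\,4^g$ values. So there are
$$m\ge2^{g^2-O(g)}$$
sets $J_1,\dots,J_m$ with the same triple $(k_1,k_2,k_3)$. We number them by increasing $\langle J_s\rangle$, and take $g$ large enough that $m\ge3$.

Let $\mathcal M_0$ have as bases $J_1,\dots,J_m$ and all the $k_1$-subsets of $W$ whose sum is not $k_2$. To check the exchange axiom, take bases $J,J'$ and $e\in J\setminus J'$. If $J'\setminus J$ has one element, exchanging it for $e$ gives $J'$. Otherwise two of the possible exchanges have different sums, so one of them is a basis.

Choose an orthogonal basis $o_1,\dots,o_g$ of $\mathbb R^g$, made of integer vectors, with $o_1=(1,2^g,\dots,2^{g(g-1)})$. Thus $o_1\cdot y(J)=\langle J\rangle$. Let $\Lambda$ be a positive integer bounding all the numbers $|o_i\cdot y(J)|$.

For an integer $N\ge2$, the ground set is the disjoint union of:

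- the set $W$ and three elements $e_0,e_1,e_2$;
- sets $U_1,\dots,U_g$, each of size $2\Lambda$;
- sets $X$ and $Y$, each of size $2N(2^{g^2}+1)$.

The Matroid $\mathcal M$ is $\mathcal M_0$ on $W$ and is free on the other elements. Consider the following equations, in this order:
$$
\begin{aligned}
x(U_i)-o_i\cdot y(x)&=\Lambda\qquad(i=1,\dots,g),\\
x(X)-2N\langle x\rangle-Nx_{e_1}+x_{e_2}&=2N,\\
x(Y)-2N\langle x\rangle+x_{e_1}-Nx_{e_2}&=2N,\\
\textstyle\sum_{j\in W}jx_j&=k_2,\\
x(W)&=k_1,\\
x_{e_0}+x_{e_1}+x_{e_2}&=1.
\end{aligned}\tag{12}
$$
Multiply the $i$-th equation by $\Theta^i$, for a sufficiently large integer $\Theta$, and add them to get $ax=b$. A 0/1 vector satisfies $ax=b$ only if it satisfies all of (12). Otherwise its first non-zero residual would be a multiple of $\Theta$, which is too large.

Each variable has coefficient 1 in the last equation where it occurs, so $a>0$; also $b>0$. The Knapsack $ax\le b$ has at most $g^2+g+5$ distinct weights. We delete any element that lies in no member of $\mathcal L$.

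**Lemma 5.6** Polyhedron 5.5 has a facet whose primitive inequality has a coefficient of absolute value at least $N^{m-1}/4$.

**Proof:** Let $\Phi$ be the face of $P_{\mathcal L}$ given by $ax=b$, and put $t_s=2N(\langle J_s\rangle+1)$. By (12) and the choice of $\mathcal M_0$, the vertices of $\Phi$ are the sets of the following *types* $(s,j)$, for $1\le s\le m$ and $j=0,1,2$. A set of type $(s,j)$

- meets $W$ in $J_s$, and meets $\{e_0,e_1,e_2\}$ in $e_j$;
- has $\Lambda+o_i\cdot y(J_s)$ elements in each $U_i$;
- has $(t_s,t_s)$, $(t_s+N,\,t_s-1)$ or $(t_s-1,\,t_s+N)$ elements in $(X,Y)$, for $j=0,1,2$ respectively.

*A face that contains all the types.* Put $t_0=0$ and $t_{m+1}=|X|$. Split $X$ into blocks $X_0,\dots,X_m$ with $|X_s|=t_{s+1}-t_s\ge2N$, and split $Y$ in the same way. Define $w^*=N^{m-s}$ on $X_s\cup Y_s$, and $w^*=0$ on $W\cup\{e_0,e_1,e_2\}$.

Let $f(z)$ be the sum of the $z$ largest entries of $w^*$ on $X$, which is also the corresponding sum on $Y$. Then
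$$f(t_s+N)+f(t_s-1)=2f(t_s)+N\cdot N^{m-s}-N^{m-s+1}=2f(t_s).$$

It remains to define $w^*$ on the sets $U_i$. For $z=0,\dots,2\Lambda$ put
$$\varphi_i(z)=-K\,\frac{(z-\Lambda)^2}{\|o_i\|^2}-\psi_i(z).$$
Here $\psi_1(\Lambda+\langle J_s\rangle)=2f(t_s)$ for each $s$, and all other values of the functions $\psi_i$ are zero. Choose $K$ so large that every $\varphi_i$ is concave. Give the $z$-th element of $U_i$ the value $\varphi_i(z)-\varphi_i(z-1)$. The best $z$ elements of $U_i$ then have total value $\varphi_i(z)-\varphi_i(0)$.

By orthogonality, $\sum_i(o_i\cdot y(J_s))^2/\|o_i\|^2=\|y(J_s)\|^2=k_3$. So the maximum of $w^*$ over the sets of type $(s,j)$ is
$$2f(t_s)-Kk_3-2f(t_s)-\sum_i\varphi_i(0),$$
which does not depend on $(s,j)$. Hence the face $\Phi^*$ of $\Phi$ that maximizes $w^*$ contains all the best sets of every type.

*Vectors that are constant on this face.* Let $wx$ be constant on $\Phi^*$. A best set of type $(s,0)$ contains exactly the blocks of $X$ and $Y$ with index below $s$. Replace $e_0$ by $e_1$, add any $N$ elements of $X_s$, and remove any one element of $Y_{s-1}$. The result is again in $\Phi^*$. The same holds for $e_2$, with $X$ and $Y$ interchanged.

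It follows that $w$ has a single value $\xi_s$ on each $X_s$ and a single value $\eta_s$ on each $Y_s$. Moreover, for $1\le s\le m$,
$$N\xi_s-\eta_{s-1}=w_{e_0}-w_{e_1},\qquad N\eta_s-\xi_{s-1}=w_{e_0}-w_{e_2}.$$
Put $\zeta_s=\xi_s+\eta_s$. Then $N\zeta_s-\zeta_{s-1}$ does not depend on $s$. So $\zeta_{s-1}-\zeta_s=N(\zeta_s-\zeta_{s+1})$ for $1\le s<m$, and
$$\zeta_0-\zeta_1=N^{m-1}(\zeta_{m-1}-\zeta_m).$$

The vectors $w$ with $wx$ constant on $\Phi^*$ are spanned by the normals of the facets of $P_{\mathcal L}$ that contain $\Phi^*$. The vector $w^*$ is one of these vectors, and it has $\zeta_0\ne\zeta_1$. So the primitive normal of some such facet also has $\zeta_0\ne\zeta_1$. Its entries are integers, and therefore $|\zeta_0-\zeta_1|\ge N^{m-1}$. One of $\xi_0,\eta_0,\xi_1,\eta_1$ then has absolute value at least $N^{m-1}/4$. □

**Theorem 5.7** There is a constant $c_0$ with the following property. For all sufficiently large $\sigma$ and all $n\ge n_0(\sigma)$, some Matroidal–Knapsack System with at most $n$ elements and at most $\sigma$ distinct weights has a facet whose primitive inequality has a coefficient at least
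$$n^{2^{\sigma-c_0\sqrt\sigma}}.$$

**Proof:** Take the largest $g$ with $g^2+g+5\le\sigma$. Then $g^2\ge\sigma-O(\sqrt\sigma)$, and so $m-2\ge2^{\sigma-c_0\sqrt\sigma}$ for a suitable constant $c_0$.

Polyhedron 5.5 has at most $c_gN$ elements, where $c_g$ depends only on $g$. Take $N=\lfloor n/c_g\rfloor$. For large $n$ we have $N^{m-1}/4\ge n^{m-2}$, and Lemma 5.6 applies. □

By Theorems 5.4 and 5.7, the worst-case degree in $n$ lies between $2^{\sigma-O(\sqrt\sigma)}$ and $\sigma2^\sigma$. The upper bound applies to $P_{\mathcal K}$ as well. The lower bound uses the Matroid $\mathcal M_0$, and we do not claim it for $P_{\mathcal K}$.

## 6 Separation For $P_{\mathcal L}$

In [3] the cuts (3)–(6) are sought by heuristics. For a given kernel, the stronger inequalities (7) can be separated exactly.

**Theorem 6.1** Under Assumption 3.2, let rank oracles for $\mathcal M$ and $\mathcal N$ and a rational point $x\in P_{\mathcal M}$ be given. One submodular function minimization finds a violated inequality (7) or shows that $x\in P_{\mathcal L}$.

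**Proof:** Let $\lambda=1-\bar x(C)$. If $\lambda\le0$, then $x\in P_{\mathcal L}$ by the proof of Theorem 4.1. Otherwise minimize the submodular function
$$A\mapsto(1-\lambda)\,r(A)+\lambda\,r_{\mathcal N}(A\setminus C)+\lambda|A\cap C|-x(A),$$
which takes strongly polynomial time [17].

If the minimum is non-negative, then (9) holds and $x\in P_{\mathcal L}$. If it is negative at $A$, then (7) is violated for $B=A\setminus C$, because that inequality implies (9) for $A$. □

For an arbitrary Knapsack and a non-empty $C\in\mathcal M\cap\mathcal K$, take
$$\mathcal N=\{J\subseteq E\setminus C:\ C\cup J\in\mathcal M,\ \ a_e\le b-a(C)\ \forall e\in J\}.$$
This is a Matroid, and the system $\mathcal L$ of Assumption 3.2 contains $\mathcal M\cap\mathcal K$. So Theorem 6.1 treats at once all the configurations of [3] with $P\cup Q=C$. The choice of $C$ is still left to a heuristic. This is to be expected, since for the free Matroid a search over all kernels amounts to separating cover inequalities, which is NP-hard [11].

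## References

[1] A. Agra, C. Requejo and E. Santos. "Implicit Cover Inequalities", *Journal of Combinatorial Optimization*, Vol. 31 (2016).

[2] J. Aráoz and F. Maffioli. "A Family of Cuts for the Matroidal–Knapsack Problem", *Proceedings of PANEL'92* (1992) pp 90–97.

[3] J. Aráoz and F. Maffioli. "Facets for Matroidal–Knapsack and Knapsack Problems", manuscript (1996).

[4] J. Bader, R. Hildebrand, R. Weismantel and R. Zenklusen. "Mixed Integer Reformulations of Integer Programs and the Affine TU-dimension of a Matrix", arXiv:1508.02940.

[5] E. Balas, A. Bockmayr, N. Pisaruk and L. Wolsey. "On Unions and Dominants of Polytopes", *Mathematical Programming*, Vol. 99 (2004) pp 223–239.

[6] F. A. Behrend. "On Sets of Integers Which Contain No Three Terms in Arithmetical Progression", *Proceedings of the National Academy of Sciences*, Vol. 32 (1946) pp 331–332.

[7] J.-P. Doignon. "Convexity in Cristallographical Lattices", *Journal of Geometry*, Vol. 3 (1973) pp 71–85.

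[8] I. Doron-Arad, A. Kulik and H. Shachnai. "Lower Bounds for Matroid Optimization Problems with a Linear Constraint", arXiv:2307.07773.

[9] J. Edmonds. "Submodular Functions, Matroids and Certain Polyhedra", in *Combinatorial Structures and Their Applications*, Gordon and Breach (1970) pp 69–87.

[10] F. Eisenbrand and G. Shmonin. "Carathéodory Bounds for Integer Cones", *Operations Research Letters*, Vol. 34 (2006) pp 564–568.

[11] D. Klabjan, G. Nemhauser and C. Tovey. "The Complexity of Cover Inequality Separation", *Operations Research Letters*, Vol. 23 (1998) pp 35–40.

[12] A. Fischer, F. Fischer and S. T. McCormick. "Matroid Optimisation Problems with Nested Non-linear Monomials in the Objective Function", *Mathematical Programming*, Vol. 169 (2018) pp 417–446.

[13] C. Hojny and C. Roy. "Computational Aspects of Lifted Cover Inequalities for Knapsacks with Few Different Weights", arXiv:2412.14919.

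[14] M. Köppe, Q. Louveaux and R. Weismantel. "Intermediate Integer Programming Representations Using Value Disjunctions", arXiv:math/0603311.

[15] J. Oxley. *Matroid Theory*, second edition. Oxford University Press (2011).

[16] M. W. Padberg. "(1,k)-Configurations and Facets for Packing Problems", *Mathematical Programming*, Vol. 18 (1980) pp 94–99.

[17] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer (2003), Chapters 39–45.

[18] R. Weismantel. "Hilbert Bases and the Facets of Special Knapsack Polytopes", *Mathematics of Operations Research*, Vol. 21 (1996) pp 886–904.

[19] G. M. Ziegler. "Lectures on 0/1-Polytopes", in *Polytopes: Combinatorics and Computation*, Birkhäuser (2000) pp 1–41.
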